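# Bounded Confidence Sets for the Risk Premium in Multi-Factor Term Structure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when identification robust confidence sets for time-varying risk premia are bounded in an affine term structure model with $K$ factors and $N$ bonds. The subset factor Anderson-Rubin (sFAR) statistic of Kleibergen and Kong (2025) adds up $K$ characteristic roots, and this has two costs. Deciding whether its confidence set is bounded is NP-hard. With many factors, boundedness requires a concentration parameter of $K\sqrt{N-K}$, and this threshold is sharp. Keeping only the largest of the $K$ roots removes both costs. The resulting test is size correct, its bounded confidence sets are explicit ellipsoids, and it is the only monotone test on these roots whose boundedness is decided by the rank statistic. It needs a concentration parameter of order $\sqrt{KN}$, which is the optimal order when $N\ge2K$. For factors of comparable strength between the two orders, its confidence set shrinks to a point while the sFAR set is the whole parameter space.

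## 1 Introduction

Dynamic affine term structure models (DATSMs) let the prices of risk move linearly with a vector of factors. Adrian et al. (2013) estimate the matrix of slopes by linear regressions. Their standard errors are unreliable when some factors are nearly unspanned, so Kleibergen and Kong (2025), henceforth KK, test one row of this matrix at a time with the identification robust sFAR statistic.

A robust confidence set must sometimes be unbounded (Dufour (1997)). For a single homoskedastic instrumental variables equation, it is known exactly when. Anderson-Rubin sets are quadrics (Dufour and Taamouti (2005)), and a non-empty subset Anderson-Rubin set is bounded when a rank statistic exceeds the critical value and unbounded when it falls short (Kleibergen (2021), Londschien and Bühlmann (2024)). With one regressor and $N$ instruments, consistent testing requires a concentration parameter of larger order than $\sqrt N$ (Mikusheva and Sun (2022)).

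In a DATSM the parameter is a matrix, and the statistic is a sum of $K$ roots instead of a single one. KK bound its value at infinity from below by the rank statistic, and report that this statistic indicates boundedness well in their data. We ask whether the rank statistic really decides boundedness, and how strong the factors must be for a bounded set to result.

For the sFAR test, no criterion computable in polynomial time decides boundedness unless P=NP. The factor strength it requires exceeds what is necessary by a factor of order $\sqrt K$ when $N\geq 2K$. Both defects come from the summation, and both disappear when we test with the largest of the $K$ roots.

Several ingredients are classical. Testing with a largest root is due to Roy (1953). Wishart bounds for the smallest roots appear in Schott (1984), and our size proof uses the conditioning argument of Guggenberger et al. (2012). The closed form extends the single-equation algebra cited above. Lawley (1959) noted the downward bias of sums of small roots. Our lower bound combines Dufour's argument with the second moment method for spiked covariance matrices (Perry et al. (2018); see also Onatski et al. (2013)). To our knowledge the hardness result, the uniqueness result and the sFAR threshold are new.

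Section 2 states the model. Section 3 treats boundedness of the sFAR set, Section 4 the largest root test, and Section 5 models with many factors. Section 6 concludes, and all proofs are in the Appendix.

As for notation, $P_A$ projects on the column space of $A$ and $M_A=I-P_A$. The Euclidean and spectral norms are $\|\cdot\|$, the semi-definite order is $\preceq$, and $e_i$ is the $i$-th unit vector. $\mathcal W_K(n)$ is the central Wishart distribution with scale $I_K$ and $n$ degrees of freedom. References to KK use the numbering of their arXiv version.

## 2 The DATSM and the subset statistic

The demeaned excess returns on $N\ge K$ bonds satisfy
$$R_{t+1}=\beta\Lambda_1\bar X_t+\beta\bar v_{t+1}+e_{t+1},$$
with $\bar X_t$ the $K$ factors, $\bar v_{t+1}$ their innovations and $e_{t+1}$ the errors. Least squares gives an estimator $\hat\Phi$ of the $N\times2K$ matrix $\Phi=\beta(\Lambda_1\ \vdots\ I_K)$. The parameter of interest is the first row $\lambda_1'$ of $\Lambda_1$. We write $n=N-K$ and maintain the Kronecker product structure assumed by KK.

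**Assumption 2.1.** *Along the parameter sequence under consideration, $\sqrt T\,\mathrm{vec}(\hat\Phi-\Phi)\to_dN(0,\Psi\otimes\Sigma)$, $\hat\Psi\to_p\Psi$ and $\hat\Sigma\to_p\Sigma$, with $\Psi$ and $\Sigma$ positive definite. The rank of $\beta$ is unrestricted.*

Let $G=T\hat\Phi'\hat\Sigma^{-1}\hat\Phi$. We partition $2K\times2K$ matrices into $K\times K$ blocks and write vectors as $v=(x,y)$. For $h\neq0$, let $A$ be a basis of the hyperplane $h^\perp=\{v:h'v=0\}$, and let $\kappa_1(h)\le\dots\le\kappa_{2K-1}(h)$ be the roots of
$$|A'(G-\kappa\hat\Psi)A|=0.$$
They depend continuously on the hyperplane. The hypothesis $H_0:\lambda_1=\lambda$ corresponds to $h_\lambda=(\lambda,e_1)$, and by Proposition 5.2 of KK,
$$\mathrm{sFAR}(\lambda)=\kappa_1(h_\lambda)+\dots+\kappa_K(h_\lambda).$$
Its confidence set is $\mathcal C_{\rm s}=\{\lambda:\mathrm{sFAR}(\lambda)\le c_{\rm s}\}$, with $c_{\rm s}$ the $1-\alpha$ quantile of $\chi^2(K(n+1))$.

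We also use the roots $\ell_1\le\dots\le\ell_{2K}$ of $|G-\ell\hat\Psi|=0$ and the overidentification statistic $J=\ell_1+\dots+\ell_K$. The *rank statistic* $\rho$ is the smallest root of $|G_{22}-\rho\hat\Psi_{22}|=0$.

**The limit experiment.** Write $\Psi^{-1}=\Pi\Pi'$ with $\Pi$ lower triangular, and put $Y=\sqrt T\Sigma^{-1/2}\hat\Phi\Pi$. This replaces $\beta$ by $\sqrt T\Sigma^{-1/2}\beta\Pi_{22}$ and $\Lambda_1$ by $\Pi_{22}^{-1}(\Lambda_1\Pi_{11}+\Pi_{21})$, which is an invertible affine change of the first row. Keeping the old symbols, the limit experiment is
$$Y=\mathcal M+Z,\qquad\mathcal M=\beta(\Lambda_1\ \vdots\ I_K),\qquad G=Y'Y,\qquad\hat\Psi=I_{2K},\tag{1}$$
where $Z$ has independent standard normal entries. The *concentration parameter* $\mu$ is the smallest eigenvalue of $\beta'\beta$ in (1). It is the population counterpart of $\rho$ and is proportional to the sample size. We put $\bar\mu=\|\mathcal M\|^2\ge\mu$.

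## 3 Boundedness of sFAR confidence sets

The smallest value of the sFAR statistic at infinity is
$$U=\min_{\|\bar\lambda\|=1}\ \lim_{s\to\infty}\mathrm{sFAR}(s\bar\lambda).$$
For a $K$-dimensional subspace $V$ with basis $A$, let $f(V)=\mathrm{tr}[(A'\hat\Psi A)^{-1}A'GA]$. Let $V_\infty=\{(0,y):y\in\mathbb R^K\}$.

**Proposition 3.1.** *The set $\{\lambda:\mathrm{sFAR}(\lambda)\le c\}$ is bounded if $U>c$ and unbounded if $U<c$. Furthermore,*
$$U=\min_{V\cap V_\infty\neq\{0\}}f(V)\ \ge\ \rho+J-\ell_K,\qquad\sup_\lambda\mathrm{sFAR}(\lambda)\le J+\ell_{K+1}-\ell_1.$$

*Proof.* See Appendix.

This sharpens the bound $U\ge\rho$ in Proposition 5.3 of KK. For $K=1$ we have $U=\rho$. For general $K$ the minimization is intractable.

**Proposition 3.2.** *Given $K$, rational positive definite $G$ and $\hat\Psi$, and a rational $c>0$, it is NP-hard to decide whether $\{\lambda:\mathrm{sFAR}(\lambda)\le c\}$ is bounded. This remains so when the set is known to contain $\lambda=0$.*

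*Proof.* See Appendix.

The value of $c$ is immaterial, because the statistic is homogeneous in $G$. Thus, although each single value of $\lambda$ is cheap to test, it is hard to tell whether the projected intervals for the individual risk premia are finite. This is a statement about exact decisions: in the hard instances, $U$ is very close to $c$.

## 4 Identification robust confidence sets from the largest root

Since $\Phi$ has rank at most $K$, the population counterparts of $\kappa_1,\dots,\kappa_{K-1}$ are zero for every $\lambda$, true or false. These roots can reveal misspecification, but a false $\lambda$ shows up in the population only through $\kappa_K$. We therefore define
$$\mathrm{mFAR}(\lambda)=\kappa_K(h_\lambda),\qquad\mathcal C_{\rm m}=\{\lambda:\mathrm{mFAR}(\lambda)\le c_{\rm m}\},$$
with $c_{\rm m}$ the $1-\alpha$ quantile of the largest eigenvalue of $\mathcal W_K(n+1)$.

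**Proposition 4.1.** *Under Assumption 2.1, $\liminf_TP(\lambda_1\in\mathcal C_{\rm m})\ge1-\alpha$. In (1), the coverage is at least $1-\alpha$ for all parameter values and tends to $1-\alpha$ as $\mu\to\infty$.*

*Proof.* See Appendix.

**Proposition 4.2.** *Let $H=G-c_{\rm m}\hat\Psi$.*

*(a) Suppose $\rho>c_{\rm m}$, and put*
$$\hat\Lambda=H_{22}^{-1}H_{21},\qquad S=H_{12}H_{22}^{-1}H_{21}-H_{11},\qquad w=e_1'H_{22}^{-1}e_1.$$
*If $S\succeq0$, then*
$$\mathcal C_{\rm m}=\{\hat\Lambda'e_1+\sqrt w\,S^{1/2}u:\ \|u\|\le1\}.$$
*Otherwise $\mathcal C_{\rm m}$ is empty.*

*(b) If $\rho<c_{\rm m}$ and $|H|\ne0$, then $\mathcal C_{\rm m}$ is empty or unbounded.*

*Proof.* See Appendix.

The omitted cases have probability zero in (1). The same $\hat\Lambda$ and $S$ serve every row. Hence the intervals
$$\hat\Lambda_{ij}\pm\sqrt{(H_{22}^{-1})_{ii}\,S_{jj}},\qquad j=1,\dots,K,$$
are jointly valid for the risk premia of factor $i$, and they need no grid for any $K$.

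When $K=1$ or $N=K$, at most one of $\kappa_1,\dots,\kappa_K$ is non-zero and $c_{\rm m}=c_{\rm s}$, so the two tests coincide. Proposition 4.2 then also describes $\mathcal C_{\rm s}$, for instance in the three-bond, three-factor models of Figure 8 in KK.

No other combination of the roots has this link with the rank statistic. Call a test *monotone* if it accepts when $(\kappa_1,\dots,\kappa_K)(h_\lambda)\in\mathcal A$. Here $\mathcal A$ is a non-empty closed set of ordered non-negative vectors that contains every such vector lying coordinatewise below one of its members.

**Proposition 4.3.** *Let $c>0$. Suppose that, for all $G\succeq0$ and $\hat\Psi\succ0$ with $|G-c\hat\Psi|\neq0$, the confidence set of a monotone test is bounded when $\rho>c$, and empty or unbounded when $\rho<c$. Then the test accepts if and only if $\mathrm{mFAR}(\lambda)\le c$.*

*Proof.* See Appendix.

## 5 Confidence sets with many factors

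KK find weak identification to be more prominent in models with several factors. To see how much of such an effect can be due to the test, we let the dimensions of the limit experiment grow.

**Assumption 5.1.** *The data follow (1), $\alpha\in(0,1)$ is fixed, $K\to\infty$ and $N-K\to\infty$. The parameters may vary arbitrarily with $(K,N)$.*

**Proposition 5.1.** *Let Assumption 5.1 hold and fix $\epsilon\in(0,1)$.*

*(a) If $\bar\mu\le(1-\epsilon)K\sqrt{N-K}$, then $P(\mathcal C_{\rm s}=\mathbb R^K)\to1$.*

*(b) If $\mu\ge(1+\epsilon)K\sqrt{N-K}$, then $P(\mathcal C_{\rm s}\text{ is bounded})\to1$.*

*Proof.* See Appendix.

For $\Lambda_1=0$ and $\beta'\beta=\mu I_K$ we have $\bar\mu=\mu$, so the threshold is sharp, constant included. In this case a distant false value raises the statistic by about $\mu$. Estimating the other parameters lowers each of the $K$ roots, by about $K^2n/\mu$ in total. The two effects balance at $\mu=K\sqrt n$. A smaller constant critical value is no remedy, because $c_{\rm s}$ is exact under strong identification. The mFAR statistic collects the same signal but only the bias of one root.

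**Proposition 5.2.** *There is an absolute constant $C$ such that, under Assumption 5.1 and $\mu\ge C\sqrt{KN}$, with probability tending to one every $\lambda\in\mathcal C_{\rm m}$ satisfies*
$$\|\lambda-\lambda_1\|\le(1+\|\Lambda_1\|)\big(C\sqrt{KN}/\mu\big)^{1/2}.$$
*If $K/N\to0$, then $\mu\ge(4+\epsilon)\sqrt{KN}$, for a fixed $\epsilon>0$, suffices for $P(\mathcal C_{\rm m}\text{ is bounded})\to1$.*

*Proof.* See Appendix.

Assumption 5.1 implies $\sqrt{KN}=o(K\sqrt{N-K})$, so the two propositions overlap on a whole range of factor strengths.

**Corollary 5.1.** *Under Assumption 5.1, let $\|\Lambda_1\|$ be bounded, $\mu/\sqrt{KN}\to\infty$ and $\bar\mu\le(1-\epsilon)K\sqrt{N-K}$. With probability tending to one, $\mathcal C_{\rm s}=\mathbb R^K$, while $\mathcal C_{\rm m}$ lies in a ball around $\lambda_1$ whose radius tends to zero.*

No valid procedure improves on the order $\sqrt{KN}$.

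**Proposition 5.3.** *Let Assumption 5.1 hold with $N\ge2K$, and let $\mathcal C$ be any confidence set for $\lambda_1$ with coverage at least $1-\alpha$ at all parameter values. For large $K$, there is a parameter value with $\mu\ge\sqrt{KN}/25$ at which $\mathcal C$ is unbounded with probability at least $(1-\alpha)^2/2$.*

*Proof.* See Appendix.

For $N\ge2K$ and equally strong factors, the sFAR test thus needs of the order of $\sqrt K$ times as many observations as necessary to deliver a bounded set. The mFAR test is within a constant of the minimum.

## 6 Conclusion

Summing the small roots makes boundedness of the sFAR confidence set NP-hard to decide, and with many factors it can make well identified risk premia appear completely unidentified. The largest root gives a size correct test with explicit confidence ellipsoids. It restores the rank statistic as the criterion for boundedness and attains the optimal order of factor strength.

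The many-factor comparison is made in the limit experiment, with known covariance matrices and constant critical values. It does not cover conditional critical values of the kind studied by Guggenberger et al. (2019), and we do not claim that either test dominates for small $K$.

## A Appendix: Proofs

### A.1 Intermediate results

The first result bounds the small roots from both sides.

**Proposition A.1.** *Let $Z_0$ be $N\times K$, let $B$ have $N$ rows and full column rank, and let $l_1\le l_2\le\cdots$ be the eigenvalues of $(Z_0\ \vdots\ B)'(Z_0\ \vdots\ B)$. Put $E=Z_0'M_BZ_0$ and $F=Z_0'P_BZ_0$. For $t>0$, let $\nu_1(t)\le\dots\le\nu_K(t)$ be the roots of $|E-\nu(I+F/t)|=0$. For $i\le K$:*

*(a) if $B'B\preceq(l_i+t)I$, then $l_i\le\nu_i(t)$;*

*(b) if $B'B\succeq(l_i+t)I$, then $l_i\ge\nu_i(t)$.*

*Proof.* Put $l=l_i$ and $q(x,y)=\|Z_0x+By\|^2-l\|x\|^2-l\|y\|^2$. This form has at most $i-1$ negative and at least $i$ non-positive eigenvalues. Let $q^*$ be the same form with $\|y\|^2$ replaced by $\|By\|^2/(l+t)$. Completing the square gives
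$$q^*(x,y)=x'[E-l(I+F/t)]x+\frac t{l+t}\Big\|By+\frac{l+t}tP_BZ_0x\Big\|^2.$$
So $q^*$ has as many negative (non-positive) eigenvalues as there are $\nu_j(t)<l$ ($\nu_j(t)\le l$).

In case (a), $q\le q^*$, so $q^*$ has at most $i-1$ negative eigenvalues. In case (b), $q\ge q^*$, so $q^*$ has at least $i$ non-positive ones. $\square$

For an $a\times b$ standard normal matrix $X$ and $s>0$, each of the events
$$\|X\|>\sqrt a+\sqrt b+s,\qquad\min_{\|v\|=1}\|Xv\|<\sqrt a-\sqrt b-s\tag{A.1}$$
has probability at most $e^{-s^2/2}$ (Davidson and Szarek (2001), Theorem II.13).

**Proposition A.2.** *In (1), with probability at least $1-3e^{-K/8}$, all unit vectors $v$ satisfy*
$$\big|\,\|Yv\|^2-N-\|\mathcal Mv\|^2\big|\le8\sqrt{KN}+6\sqrt K\,\|\mathcal Mv\|.\tag{A.2}$$

*Proof.* Take $s=\sqrt K/2$ in (A.1). Then $|\,\|Zv\|-\sqrt N|\le2\sqrt K$, so $|\,\|Zv\|^2-N|\le8\sqrt{KN}$. Since $\mathcal M$ has rank at most $K$, also $\|P_{\mathcal M}Z\|\le3\sqrt K$. This bounds the cross term $2v'\mathcal M'Zv$. $\square$

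Below, $V_0=\{(x,-\Lambda_1x):x\in\mathbb R^K\}$. We have $\mathcal Mv=0$ on $V_0$. The singular values of $(\Lambda_1\ \vdots\ I_K)$ are at least one, so
$$\|\mathcal Mv\|^2\ge\mu\quad\text{for all unit vectors }v\text{ in }V_0^\perp\text{ or in }V_\infty.\tag{A.3}$$

### A.2 Proof of Proposition 3.1

If $\|\lambda\|\to\infty$ and $\lambda/\|\lambda\|\to\bar\lambda$, then $h_\lambda^\perp$ converges to $(\bar\lambda,0)^\perp$. The first claim follows from continuity of the roots and compactness of the sphere.

By Ky Fan's theorem, $\sum_{i\le K}\kappa_i(h)=\min_{V\subset h^\perp}f(V)$. A $K$-dimensional $V$ lies in some $(\bar\lambda,0)^\perp$ exactly when $(x,y)\mapsto x$ does not map it onto $\mathbb R^K$, that is, when $V\cap V_\infty\ne\{0\}$. This gives the formula for $U$.

For such a $V$, choose a $\hat\Psi$-orthonormal basis whose first vector lies in $V_\infty$. That vector contributes at least $\rho$ to $f(V)$, and the others at least $\ell_1+\dots+\ell_{K-1}$. Finally, summing the interlacing inequalities $\kappa_i(h)\le\ell_{i+1}$ over $i\le K$ gives the bound on the supremum. $\square$

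### A.3 Proof of Proposition 3.2

Take a graph with $p$ vertices, $m\ge1$ edges and clique number $\omega$, and an integer $2\le k\le p$. Deciding whether $\omega\ge k$ is NP-complete. For the $i$-th edge $\{a,b\}$, let $Q_i=e_ae_b'+e_be_a'$, and let $Q_0=0$.

Motzkin and Straus (1965) show that the maximum of $\sum_{\text{edges}}z_az_b$ over the unit simplex is $\frac12(1-1/\omega)$. With $z_a=\xi_a^2$, this reads
$$\max_{\|\xi\|=1}\sum_i(\xi'Q_i\xi)^2=2(1-1/\omega).\tag{A.4}$$

*Step 1: encoding the graph.* For $i,j=0,\dots,m$, let $\eta_{ij}=1/(i+j+1)$. This Hilbert matrix is invertible. Put $r_i=\sum_j\eta_{ij}$ and $r=\sum_ir_i\geq1$. Define symmetric $p\times p$ matrices $A_i$ and $\tilde A_j$ by
$$A_i=Q_i\ \ (i\ge1),\qquad A_0=-\frac1{r_0}\sum_{i\ge1}r_iQ_i,\qquad\sum_j\eta_{ij}\tilde A_j=Q_i-\frac{r_i}r\sum_lQ_l.$$
Then $\sum_{i,j}\eta_{ij}A_i=\sum_{i,j}\eta_{ij}\tilde A_j=0$, and $\sum_{i,j}\eta_{ij}(\xi'A_i\xi)\tilde A_j=\sum_i(\xi'Q_i\xi)Q_i$.

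These matrices are rational and computable in polynomial time. Hence there is a polynomial $\pi$ such that all $O(\cdot)$ terms below hold for $0<\delta\le2^{-\pi(p)}$, with constants at most $2^{\pi(p)}$.

Let $L_i=I+\delta A_i/2-\delta^2A_i^2/8$, so that $L_i^2=I+\delta A_i+O(\delta^3)$, and define $\tilde L_j$ from $\tilde A_j$ in the same way. For unit $\xi$,
$$\Gamma(\xi):=\sum_{i,j}\eta_{ij}\|L_i\xi\|^2\tilde L_j^2=rI+\delta^2\sum_i(\xi'Q_i\xi)Q_i+O(\delta^3).$$
By (A.4),
$$\gamma:=\min_{\|\xi\|=1}\xi'\Gamma(\xi)^{-1}\xi=\frac1r-\frac{2\delta^2}{r^2}\Big(1-\frac1\omega\Big)+O(\delta^3).\tag{A.5}$$

*Step 2: the data.* Let $K=(m+1)p$ and $\tau=\delta^2$. Stack the $L_i$ and the $\tilde L_j$ into $K\times p$ matrices $L$ and $\tilde L$. Let $D_1$ and $D_2$ be block diagonal, with blocks $(m+1-i)I_p$ and $(m+2+j)I_p$ respectively. Set
$$\Delta=\begin{pmatrix}I&L\tilde L'/\tau\\0&I\end{pmatrix},\qquad\hat\Psi=\Delta'\Delta,\qquad G=\Delta'\,\mathrm{diag}(D_1,D_2)\,\Delta.$$
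Then $\mathrm{sFAR}(0)=J=\mathrm{tr}\,D_1$. We work in the coordinates $\Delta v$, in which $\hat\Psi$ is the identity, $G$ is $\mathrm{diag}(D_1,D_2)$, and $V_\infty=\{(L\tilde L'y/\tau,y)\}$.

*Step 3: the value of $U$.* If $V$ contains a non-zero vector $(0,y)$, the basis argument of Section A.2 gives $f(V)\ge J+1$. Any other $V$ equals $\{(x,\Theta x)\}$ for a $K\times K$ matrix $\Theta$. With $\Xi=\Theta(I+\Theta'\Theta)^{-1/2}$, an orthonormal basis of $V$ has blocks $(I-\Xi'\Xi)^{1/2}$ and $\Xi$. Therefore
$$f(V)-J=\mathrm{tr}(\Xi'D_2\Xi)-\mathrm{tr}(\Xi D_1\Xi')=\sum_{i,j}\frac{\|\Xi_{ji}\|_F^2}{\eta_{ij}}=:\|\Xi\|_*^2,$$
where the $\Xi_{ji}$ are the $p\times p$ blocks and $\|\cdot\|_F$ is the Frobenius norm.

This $V$ meets $V_\infty$ non-trivially exactly when $\tau$ is an eigenvalue of $L\tilde L'\Theta$, or equivalently when $\tilde L'\Theta L\xi=\tau\xi$ for a unit vector $\xi$. For fixed $\xi$, minimizing $\|\Theta\|_*^2$ under this linear constraint is a least squares problem. Its solution is $\Theta_{ji}=\tau\eta_{ij}\tilde L_j\Gamma(\xi)^{-1}\xi\xi'L_i$, with value $\tau^2\xi'\Gamma(\xi)^{-1}\xi$. The minimum over $\xi$ is $\tau^2\gamma$.

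Since $\Theta=\Xi(I-\Xi'\Xi)^{-1/2}$, we have $\|\Xi\|_*^2=\|\Theta\|_*^2+O(\tau^4)$ whenever either norm is at most $2\tau$. Applied to the minimizing $\Theta$, this gives $U-J\le\tau^2\gamma+O(\tau^4)<4\tau^2<1$. The subspace attaining $U$ is thus of the second kind, and applying the same relation to it gives the matching lower bound. With (A.5),
$$U=J+\frac{\delta^4}r-\frac{2\delta^6}{r^2}\Big(1-\frac1\omega\Big)+O(\delta^7).$$

*Step 4: the critical value.* Let $c$ be this expression without the remainder and with $\omega$ replaced by $k-\frac12$. Since $|1/\omega-1/(k-\frac12)|\ge1/(2p^2)$, a rational $\delta$ of polynomial length ensures that $c>J$, that $U<c$ if $\omega\ge k$, and that $U>c$ otherwise. By Proposition 3.1, the set contains $0$ and is unbounded exactly when $\omega\ge k$. $\square$

### A.4 Proof of Proposition 4.1

Consider (1). Extend an orthonormal basis of $V_0$ to one of $h_{\lambda_1}^\perp$. Multiplying $Y$ by this basis gives $(Z_0\ \vdots\ B)$, where $Z_0$ is standard normal and independent of the $N\times(K-1)$ matrix $B$. The latter has full rank almost surely, so $E=Z_0'M_BZ_0\sim\mathcal W_K(n+1)$.

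Proposition A.1(a), with $t$ large, shows that $\mathrm{mFAR}(\lambda_1)\le\nu_K(t)\le\|E\|$. This proves coverage. As $\mu\to\infty$, the smallest eigenvalue of $B'B$ diverges in probability by (A.3), and Proposition A.1(b) gives $\mathrm{mFAR}(\lambda_1)-\|E\|\to_p0$.

Under Assumption 2.1 with known $\Psi$ and $\Sigma$,
$$\sqrt{\mathrm{mFAR}(\lambda_1)}=\min_{V\subset h_{\lambda_1}^\perp}\ \max_{v\in V,\,\|v\|=1}\|(\mathcal M+Z_T)v\|,\qquad Z_T\to_dZ.$$
The right-hand side is 1-Lipschitz in $Z_T$, whatever the parameters. On a Skorokhod representation, it differs by $o(1)$ from its value at $Z$, which is stochastically bounded by the fixed continuous law of $\|E\|^{1/2}$. Using $\hat\Psi$ and $\hat\Sigma$ multiplies all Rayleigh quotients by $1+o_p(1)$ uniformly, and hence does the same to the roots. $\square$

### A.5 Proof of Proposition 4.2

We have $\lambda\in\mathcal C_{\rm m}$ exactly when the form $v'Hv$ has at least $K$ non-positive eigenvalues on $h_\lambda^\perp$.

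(a) Here $H_{22}\succ0$. With $z=y+\hat\Lambda x$, we have $v'Hv=z'H_{22}z-x'Sx$. On $h_\lambda^\perp$, the first coordinate of $z$ equals $-d'x$, where $d=\lambda-\hat\Lambda'e_1$, and the other $K-1$ coordinates are free. The form is positive definite in the free coordinates, and minimizing over them leaves $(d'x)^2/w-x'Sx$.

Thus $\lambda\in\mathcal C_{\rm m}$ if and only if $dd'\preceq wS$. This holds if and only if $S\succeq0$ and $d=\sqrt w\,S^{1/2}u$ for some $\|u\|\le1$.

(b) If $\mathcal C_{\rm m}$ is non-empty, the non-singular matrix $H$ has at least $K$ negative eigenvalues. Since $\rho<c_{\rm m}$, some $v\in V_\infty$ has $v'Hv<0$. The $H$-orthogonal complement of $v$ contains a negative definite subspace of dimension $K-1$. Together with $v$, it spans a $K$-dimensional negative definite subspace $V$.

As in Section A.2, $V\subset(\bar\lambda,0)^\perp$ for a unit vector $\bar\lambda$. Hence $\kappa_K(\bar\lambda,0)<c_{\rm m}$, and $s\bar\lambda\in\mathcal C_{\rm m}$ for all large $s$. $\square$

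### A.6 Proof of Proposition 4.3

Suppose $a\in\mathcal A$ has $a_K>c$. After shrinking $a$ slightly, no $a_i$ equals $c$. Take $\hat\Psi=I$ and $G=\mathrm{diag}(a_1,\dots,a_K,a_KI_K)$, so that $\rho=a_K>c$. For $\lambda=se_K$, the vector $h_\lambda$ is an eigenvector with eigenvalue $a_K$, so the $K$ smallest roots equal $a$ for every $s$. The confidence set is then unbounded, which is a contradiction. Hence $\mathcal A\subset\{a:a_K\le c\}$.

Next let $a\in\mathcal A$ with $a_K<c$, and fix $b>c$. As in Step 2 of Section A.3, choose data which, after a change of coordinates, have $\hat\Psi=I$, $G=\mathrm{diag}(a_1,\dots,a_K,bI_K)$ and
$$V_\infty^\perp=\mathrm{span}(h_0,e_2,\dots,e_K),\qquad h_0=e_1\cos\theta+e_{K+1}\sin\theta,\qquad0<\theta<\pi/2.$$
The change of coordinates can be taken to fix $e_1,\dots,e_K$. Then $\lambda=0$ has root vector $a$, so the confidence set is non-empty.

The rank statistic is $\rho=a_1\sin^2\theta+b\cos^2\theta$. Choose $\theta$ with $a_K<\rho<c$. The confidence set is unbounded and $\mathcal A$ is closed, so some unit vector $h=t_1h_0+\sum_{j=2}^Kt_je_j$ has its root vector in $\mathcal A$. In particular, $\kappa_K(h)\le c$.

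The matrix $H=G-cI$ has $K$ negative and $K$ positive eigenvalues. If $h'H^{-1}h<0$, then $H^{-1}h$ is a negative direction that is $H$-orthogonal to $h^\perp$. This leaves only $K-1$ non-positive eigenvalues on $h^\perp$, contradicting $\kappa_K(h)\le c$. Therefore
$$0\le h'H^{-1}h=\frac{t_1^2(c-\rho)}{(b-c)(c-a_1)}-\sum_{j=2}^K\frac{t_j^2}{c-a_j}.$$
As $\rho\uparrow c$, this forces $t_j\to0$ for all $j\ge2$. The root vector of $h_0$ is $(a_2,\dots,a_K,\rho)$, so $(a_2,\dots,a_K,c)\in\mathcal A$ by closedness.

Fix $0<c'<c$. Starting from $0\in\mathcal A$, apply this step $K$ times, each time lowering the last coordinate to $c'$. This gives $(c',\dots,c')\in\mathcal A$. Closedness and monotonicity then yield $\mathcal A=\{a:a_K\le c\}$. $\square$

### A.7 Proof of Proposition 5.1

Put $\sigma=K\sqrt n$. Since $KN/\sigma^2=1/K+1/n$, the quantities $K$, $\sqrt{KN}$ and $\sqrt{K\sigma}$ are all $o(\sigma)$. Also $c_{\rm s}=Kn+o(\sigma)$.

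Multiplying $Y$ by orthonormal bases of $V_0$ and $V_0^\perp$ gives $(Z_0\ \vdots\ B)$, with $Z_0$ standard normal and independent of the $N\times K$ matrix $B$. In Proposition A.1 we then have $l_i=\ell_i$, and $E\sim\mathcal W_K(n)$ and $F\sim\mathcal W_K(K)$ are independent.

Fix $a>0$ and let $D=(I+F/(a\sigma))^{-1}$, so that $\sum_i\nu_i(a\sigma)=\mathrm{tr}(ED)$. Given $F$, this trace has mean $n\,\mathrm{tr}\,D$ and variance $2n\,\mathrm{tr}\,D^2\le2nK$. Since $\|F\|=O_p(K)=o_p(\sigma)$ and $\mathrm{tr}\,F=K^2(1+o_p(1))$, we have $\mathrm{tr}\,D=K-(1+o_p(1))K^2/(a\sigma)$. Using $nK^2=\sigma^2$,
$$\sum_{i=1}^K\nu_i(a\sigma)=Kn-\sigma/a+o_p(\sigma).\tag{A.6}$$
We now work on the event (A.2).

(a) Take $a=1-\epsilon/2$. All eigenvalues of $Y'Y$ lie between $N-o(\sigma)$ and $N+(1-\epsilon)\sigma+o(\sigma)$, so eventually $\ell_{2K}-\ell_1\le a\sigma$. Then $B'B\preceq\ell_{2K}I\preceq(\ell_i+a\sigma)I$ for every $i$. Propositions 3.1 and A.1(a) and (A.6) give
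$$\sup_\lambda\mathrm{sFAR}(\lambda)\le J+a\sigma\le Kn-(1/a-a)\sigma+o_p(\sigma).$$
This is below $c_{\rm s}$ with probability tending to one.

(b) Take $a=1+\epsilon/2$. The function $z^2-6\sqrt Kz$ increases for $z\ge3\sqrt K$. So by (A.2) and (A.3), both $\rho$ and the smallest eigenvalue of $B'B$ are at least $N+(1+\epsilon)\sigma-o(\sigma)$. Applying (A.2) on $V_0$ gives $\ell_K\le N+o(\sigma)$.

Hence eventually $\rho-\ell_K\ge a\sigma$ and $B'B\succeq(\ell_i+a\sigma)I$ for $i\le K$. Propositions 3.1 and A.1(b) and (A.6) give
$$U\ge J+a\sigma\ge Kn+(a-1/a)\sigma+o_p(\sigma).$$
This exceeds $c_{\rm s}$ with probability tending to one. $\square$

### A.8 Proof of Proposition 5.2

By (A.1), $c_{\rm m}\le(\sqrt N+\sqrt K+\sqrt{2\log(1/\alpha)})^2$, which is at most $N+8\sqrt{KN}$ for large $K$. On the event (A.2), the inequality $6\sqrt Kz\le z^2/2+18K$ gives, for unit $v$,
$$\|Yv\|^2\ge N+\tfrac12\|\mathcal Mv\|^2-26\sqrt{KN}.$$

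If $\lambda\in\mathcal C_{\rm m}$, there is a $K$-dimensional $V\subset h_\lambda^\perp$ on which $\|Yv\|^2\le c_{\rm m}\|v\|^2$, and hence $\|\mathcal Mv\|^2\le68\sqrt{KN}\|v\|^2$. Since $\mathcal Mv=\beta(\Lambda_1x+y)$, it follows that
$$\|\Lambda_1x+y\|\le\delta\|v\|\quad\text{on }V,\qquad\delta^2=68\sqrt{KN}/\mu.$$
Take $C=272$, so that $\delta\le\frac12$. Because $\|v\|\le(1+\|\Lambda_1\|)\|x\|+\|\Lambda_1x+y\|$, we obtain
$$\|\Lambda_1x+y\|\le2\delta(1+\|\Lambda_1\|)\|x\|\quad\text{on }V.$$
Thus $x=0$ forces $v=0$, and $x$ ranges over all of $\mathbb R^K$. The first coordinate of $\Lambda_1x+y$ is $(\lambda_1-\lambda)'x$, which proves the first claim.

If $K/N\to0$, then $c_{\rm m}\le N+(2+o(1))\sqrt{KN}$ and $K=o(\mu)$. Apply (A.1) with $s=K^{1/4}$ to the last $K$ columns of $Z$, and bound the cross term as in Proposition A.2. With probability tending to one,
$$\rho\ge N-(2+o(1))\sqrt{KN}+\mu-6\sqrt{K\mu}>c_{\rm m},$$
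and Proposition 4.2(a) applies. $\square$

### A.9 Proof of Proposition 5.3

Let $X$ be an $N\times K$ standard normal matrix, and let $u$ and $\tilde u$ be uniform on $\{\pm K^{-1/2}\}^K$, all independent. Put $a^2=\frac12\sqrt{K/N}$. Let $P_1$ be the law of $Y$ when $\Lambda_1=0$ and $\beta=aX$, and let $P_0$ be its law when $\Lambda_1=0$ and $\beta=aX(I-uu')$. Let $\mathcal E$ be the event that $je_1\in\mathcal C$ for infinitely many integers $j\geq1$. On $\mathcal E$, the set $\mathcal C$ is unbounded.

If $\beta u=0$, then $\Lambda_1=jue_1'/u_1$ yields the same distribution as $\Lambda_1=0$, and its first row is $je_1'$. Coverage therefore gives $P_0(je_1\in\mathcal C)\ge1-\alpha$ for every $j$. By the reverse Fatou lemma, $P_0(\mathcal E)\ge1-\alpha$.

The first $K$ columns of $Y$ are independent noise under both laws. The rows of the remaining block are independent and normal, with covariance $(1+a^2)I$ under $P_1$ and, given $u$, covariance $(1+a^2)(I-\theta uu')$ under $P_0$, where $\theta=a^2/(1+a^2)$. Gaussian integration and $\theta^2/(1-\theta^2)\le a^4$ give
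$$\int\Big(\frac{dP_0}{dP_1}\Big)^2dP_1=\mathbb E\big(1-\theta^2(u'\tilde u)^2\big)^{-N/2}\le\mathbb E\,e^{K(u'\tilde u)^2/8}\le\frac2{\sqrt3}.$$
The last step holds because $\sqrt K\,u'\tilde u$ is a normalized sum of independent signs, whose even moments are at most those of a standard normal variable. By Cauchy-Schwarz, $P_1(\mathcal E)\ge\frac{\sqrt3}2(1-\alpha)^2$.

By (A.1) and $N\ge2K$, with probability tending to one the matrix $\beta=aX$ has
$$\mu\ge\tfrac12\big(1-2^{-1/2}-o(1)\big)^2\sqrt{KN}\ge\sqrt{KN}/25.$$
For large $K$, some such $\beta$ must therefore give $\mathcal E$ probability at least $(1-\alpha)^2/2$. $\square$
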